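# Maximally Insensitive Representations in Non-Gaussian Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Montiel Olea and Velez (2022) showed that, in a linear Gaussian factor model, the conditional mean of the outcome has the least mutual information with the measurement error among linear, nonstochastic, sufficient representations. We solve the large-dimensional version of this problem without normality and without restricting the form of the representation. First, we derive a sharp bound. Every asymptotically sufficient representation shares at least $\frac12\operatorname{tr}(J_gV_k)-o(\operatorname{tr}V_k)$ nats with the measurement error, and a plug-in representation attains this value. Here $J_g$ is the Fisher information in the part of the factors that matters for the outcome, and $V_k$ is the error covariance of Pitman's estimator of the factors. The errors may be dependent and need not have a density, and the outcome model need not be linear or smooth. Then we show that, with normal factors and a linear outcome, the conditional mean attains the bound for all these errors. Finally, for normal covariates, we find the optimal rate and constant for every outcome model, including those with $J_g=0$.

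## 1 Introduction

A good representation keeps what the covariates say about an outcome and discards the noise with which they are measured. Achille and Soatto (2018) call these properties *sufficiency* and *invariance*, and they measure the failure of invariance by mutual information.

Montiel Olea and Velez (2022), henceforth MOV, study both properties in the factor model $x=\beta'z+v$, $y=\alpha'z+u$, with all variables normal. They show that $\mathbb E[y|x]$ is sufficient and that its mutual information with the nuisance $v$ vanishes as the number $k$ of covariates grows. They also show that no linear, nonstochastic, sufficient representation does better. Their proofs are computations with normal covariance matrices, and they leave open which representation is best when the outcome is nonlinear in the factors.

Other work addresses neighboring questions. Zhao et al. (2022) study the trade-off between accuracy and invariance, using mutual information for discrete attributes and variances of conditional means for continuous ones. Sevetlidis (2026) characterizes the representations that support optimal decisions under a given loss. Peeters (2026) studies the recovery of factors by linear scores as $k\to\infty$, also without normality. To our knowledge, the least attainable mutual information with the nuisance has not been determined outside the linear Gaussian model. We determine it here.

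**An Efficiency Bound for Invariance.** Call $I(T;v)$ the *leakage* of a representation $T$. We compare all representations, nonlinear and stochastic ones included, whose predictive distribution for $y$ approaches that of $x$. Our main result, Proposition 2, shows that the least leakage in this class is

$$\tfrac12\operatorname{tr}(J_gV_k)+o(\operatorname{tr}V_k).$$

The factors and the outcome enter only through $J_g$. The loadings and the nuisance enter only through $V_k$. Proposition 1 gives a representation that attains the bound.

**Optimality of the Conditional Mean.** Proposition 3 keeps the normal factors and linear outcome of MOV and drops the normality of both errors. The conditional mean is then typically nonlinear and not exactly sufficient, but it still attains the bound. Its advantage over weighted least squares can be large. With Laplace errors it leaks half as much, and with uniform errors its leakage has order $k^{-2}$ rather than $k^{-1}$.

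**Representations and Decision Problems.** Proposition 5 shows that our class of competitors consists exactly of the representations that solve every bounded decision problem in the limit.

**Symmetric Outcomes and Exact Sufficiency.** The matrix $J_g$ can vanish. For normal covariates, Proposition 6 shows that the least leakage is always asymptotic to $c\,k^{-m}$, with an explicit integer $m$ and constant $c>0$. This answers, for large $k$, the question left open in Section 4.2 of MOV. Proposition 7 explains why we use asymptotic sufficiency: in a one-factor model with smooth independent errors, every exactly sufficient representation has infinite leakage unless the errors are normal or log-gamma.

**Outline.** Section 2 contains the model and the main results, Section 3 treats downstream tasks, and Section 4 gives the two extensions. All proofs are in the Appendix.

## 2 Model and Main Results

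There are $d$ latent factors $z$, an outcome $y$ with values in a Polish space, and $k>d$ covariates $x$. The model is

$$y\mid z\sim f(\cdot|z),\qquad x=\beta'z+v,\qquad v\perp(y,z).\tag{1}$$

Here $f(\cdot|z)$ is a conditional density with respect to a $\sigma$-finite measure, defined for all $z\in\mathbb R^d$. The $d\times k$ matrix $\beta$ has rank $d$, and $v$ has mean zero and a nonsingular covariance matrix $\Sigma_v$. The law of $(y,z)$ is fixed, while $\beta$ and the law of $v$ vary with $k$. As in MOV, the model is known. Limits are taken as $k\to\infty$.

### 2.1 Sufficient and Invariant Representations

**Definition 1 (Representation and Leakage).** A *representation* $T$ is a measurable function of $x$ and of a random variable independent of $(y,z,v)$. Its *leakage* is the mutual information $I(T;v)$. A sequence $T_k$ is *asymptotically invariant* if $I(T_k;v)\to0$.

**Definition 2 (Asymptotic Sufficiency).** Let

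$$\Delta(T)\equiv\mathbb E\,\big\|\mathbb P(y\in\cdot\,|x)-\mathbb P(y\in\cdot\,|T)\big\|_{TV}.$$

A representation is *sufficient* if $\Delta(T)=0$. A sequence $T_k$ is *asymptotically sufficient* if $\Delta(T_k)\to0$.

The condition $\Delta(T)=0$ is the condition $y\perp x\mid T$ of MOV. Under it, $\mathbb P(y\in\cdot\,|x)$ is a function of $T$, so by data processing it has the least leakage among sufficient representations. This is the standard minimal sufficiency argument (see Achille and Soatto, 2018; Domb, 2026). It says nothing once $\Delta(T)>0$, and Section 4.2 shows that the minimum it identifies can be infinite.

### 2.2 Representations in the General Factor Model

We first describe the part of the factors that matters for the outcome. An *index* is a Borel map $g$, from $\mathbb R^d$ to a standard Borel space, that generates the same $\sigma$-field as the map $z\mapsto f(\cdot|z)\in L^1$. The latter map is itself an index. With a linear outcome we may take $g(z)=\alpha'z$. In the exponential family model of MOV we may take the natural parameter. No continuity of $g$ is required.

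**Assumption 1:** The factors have a density $p$ with finite Fisher information; that is, $\sqrt p$ has a square-integrable weak gradient.

Let $s\equiv-\nabla p/p$ be the score, set to zero where $p=0$, and define

$$\bar s(z)\equiv\mathbb E[s(z)\mid g(z)],\qquad J_g\equiv\mathbb E[\bar s(z)\bar s(z)'].$$

The matrix $J_g$ does not depend on the choice of index. If $z\sim\mathcal N(0,1)$, the indices $z$, $\max\{z,0\}$, $\operatorname{sign}z$ and $|z|$ give $J_g=1$, $\frac12+\frac1\pi$, $\frac2\pi$ and $0$.

We next describe two estimators of the factors. The weighted least squares estimator (WLSE), its error, and its residual are

$$z^*\equiv W_k\beta\Sigma_v^{-1}x,\qquad t\equiv z^*-z,\qquad r\equiv x-\beta'z^*,$$

where $W_k\equiv(\beta\Sigma_v^{-1}\beta')^{-1}$. Both $t$ and $r$ are functions of $v$. The estimator of Pitman (1939) and its error are

$$\hat z\equiv z^*-\mathbb E[t|r],\qquad \varepsilon\equiv\hat z-z.$$

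Put $V_k\equiv\mathbb E[\varepsilon\varepsilon']$ and $\sigma_k^2\equiv\operatorname{tr}V_k$. Then $\mathbb E[\varepsilon|r]=0$, and $x$ and $(\hat z,r)$ determine each other. Moreover $V_k\preceq W_k$, with equality when $v$ is normal.

**Assumption 2:** $0<\sigma_k\to0$, and $\sup_k\mathbb E|\varepsilon/\sigma_k|^{2+\eta}<\infty$ for some $\eta\in(0,2]$.

Section 2.4 gives primitive conditions for this assumption.

**Proposition 1:** Suppose Assumption 1 holds. Let $z+e_k$ be an estimator whose error $e_k$ is a function of $v$, has mean zero, and satisfies Assumption 2 in place of $\varepsilon$. Then $g(z+e_k)$ is asymptotically sufficient, and

$$I(g(z+e_k);v)=\tfrac12\operatorname{tr}\big(J_g\,\mathbb E[e_ke_k']\big)+o\big(\mathbb E|e_k|^2\big).$$

The proof is in Appendix A.1. Expansions of this form are familiar from channels with weak inputs (Prelov and van der Meulen, 1993) and, when $g$ is the identity, from de Bruijn's identity (Rioul, 2011). We need a version in which $g$ is only measurable, $p$ may vanish, and the shape of the error changes with $k$.

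### 2.3 Maximally Insensitive Representations

Proposition 1 favors $g(\hat z)$ among plug-in representations. A competitor could also use the residuals, randomize, or give up a vanishing amount of predictive accuracy. Our main result shows that none of this helps to first order.

**Proposition 2:** Under Assumptions 1 and 2, every asymptotically sufficient sequence of representations satisfies

$$I(T_k;v)\ \ge\ \tfrac12\operatorname{tr}(J_gV_k)-o(\sigma_k^2).\tag{2}$$

The sequence $g(\hat z)$ is asymptotically sufficient and has leakage $\frac12\operatorname{tr}(J_gV_k)+o(\sigma_k^2)$.

The proof is in Appendix A.2. We make three comments.

First, suppose that $\operatorname{tr}(J_gV_k)/\sigma_k^2$ stays away from zero, as it does when $J_g\neq0$ and $V_k$ has a bounded condition number. Then $\limsup I(g(\hat z);v)/I(T_k;v)\le1$ for every asymptotically sufficient $T_k$. In this sense $g(\hat z)$ is maximally insensitive to the nuisance.

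Second, $\Delta(T_k)$ may tend to zero arbitrarily slowly, so the loss of accuracy may be much larger than the leakage itself. For this reason (2) does not follow from the results of MOV even in their model.

Third, since $V_k\preceq W_k$, normal errors give the largest bound among errors with a given covariance matrix.

We now return to the representation proposed by MOV.

**Proposition 3:** Let $z\sim\mathcal N(0,\mathbb I_d)$ and $y=\alpha'z+u$, where $\alpha\ne0$ and $u$ is independent of $(z,v)$, has mean zero, and has a density. Under Assumption 2, $\mathbb E[y|x]$ is asymptotically sufficient and attains the bound (2):

$$I(\mathbb E[y|x];v)=\frac{\alpha'V_k\alpha}{2\,\alpha'\alpha}+o(\sigma_k^2).$$

The proof is in Appendix A.3. Proposition 1 does not apply, because the conditional mean is not an equivariant plug-in. With non-normal errors it need not even be monotone in $\alpha'z$ for a given $v$. We show that it is monotone on an interval of high probability, and we use its analyticity to control it elsewhere.

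### 2.4 Conditions on the Nuisance

**Proposition 4:** Suppose that $W_k\to0$.

i) If $v$ has a log-concave density on $\mathbb R^k$, then Assumption 2 holds.

ii) Suppose the variables $v_j/\sqrt{\operatorname{Var}v_j}$ are i.i.d. from a fixed law with a finite fourth moment and finite Fisher information $\mathcal I$. Then Assumption 2 holds. If also $\max_j\beta_j'W_k\beta_j/\operatorname{Var}v_j\to0$, where $\beta_j$ is the $j$th column of $\beta$, then $W_k^{-1/2}V_kW_k^{-1/2}\to\mathcal I^{-1}\mathbb I_d$.

The proof is in Appendix A.4. The condition $W_k\to0$ is the one MOV use to prove asymptotic invariance. Part i) contains their model, and it allows dependent errors and discontinuous densities. The limit in Part ii) is the classical efficiency of Pitman's estimator (see Port and Stone, 1974, for the location model); we include a proof for completeness.

For an illustration, take $d=1$, unit loadings, and i.i.d. errors of variance one in Proposition 3. The leading terms of the leakage are as follows.

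| Errors | WLSE | Conditional mean (optimal) |
|---|---|---|
| Normal | $1/(2k)$ | $1/(2k)$ |
| Laplace | $1/(2k)$ | $1/(4k)$ |
| Uniform | $1/(2k)$ | $3/k^2$ |
| Centered exponential | $1/(2k)$ | $1/(2k^2)$ |

In the second row $\mathcal I=2$. In the last two rows $\hat z$ is the midrange and the recentered minimum, with $V_k=6/((k+1)(k+2))$ and $V_k=1/k^2$ respectively.

## 3 Downstream Tasks

MOV judge a representation by the decisions it supports. We use this criterion to interpret Definition 2.

**Definition 3:** A *bounded task* is a countable action set with a measurable loss $\mathcal L(y,a)\in[0,1]$. The *regret* of $T$ is

$$\inf_{a(\cdot)}\mathbb E\,\mathcal L(y,a(T))-\inf_{a(\cdot)}\mathbb E\,\mathcal L(y,a(x)).$$

**Proposition 5:** Under Assumptions 1 and 2, a sequence $T_k$ is asymptotically sufficient if and only if its regret tends to zero in each bounded task. In that case the regret tends to zero uniformly over bounded tasks.

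This is an approximate form of the comparison of experiments of Blackwell (1953), and it is proved in Appendix A.5. Thus $g(\hat z)$ solves all bounded tasks in the limit, and every representation that does so obeys (2). In the setting of Proposition 3 the scalar $\mathbb E[y|x]$ has both properties.

## 4 Extensions

### 4.1 Normal Covariates and a General Outcome

When $J_g=0$, Proposition 2 says only that the least leakage is $o(\sigma_k^2)$. For normal covariates we can find its leading term.

Suppose that $kW_k\to W$, a positive definite matrix, and rotate the factors so that $W=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. For a multi-index $\gamma$, let $H_\gamma$ be the orthonormal Hermite polynomial and put $\lambda^\gamma=\prod_j\lambda_j^{\gamma_j}$. Define

$$m\equiv\min\{|\gamma|\ge1:\mathbb E[H_\gamma(z)|g(z)]\ne0\},\qquad c\equiv\frac12\sum_{|\gamma|=m}\lambda^\gamma\,\mathbb E\big[\mathbb E[H_\gamma(z)|g(z)]^2\big].$$

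**Proposition 6:** Let $z\sim\mathcal N(0,\mathbb I_d)$, let $v$ be normal with $kW_k\to W$, and suppose $y$ is not independent of $z$. Then $m<\infty$, and every asymptotically sufficient sequence satisfies

$$\liminf k^mI(T_k;v)\ge c.$$

The sequence $T_k=g\big((\mathbb I_d+W_k)^{-1/2}z^*\big)$ is asymptotically sufficient and satisfies $k^mI(T_k;v)\to c$.

The proof is in Appendix A.6. The result covers the neural network model in Section 4 of MOV, without their Lipschitz and tail conditions. For example, if $d=1$ and $g(z)=|z|$, the least leakage is asymptotic to $W^2/(2k^2)$. For $d=1$, the integer $m$ is the *generative exponent* of the index, which Damian et al. (2024) introduced to study the computational hardness of single-index models.

### 4.2 The Cost of Exact Sufficiency

**Proposition 7:** Let $d=1$, $z\sim\mathcal N(0,1)$, and $y=\alpha z+u$, where $\alpha\neq0$ and $u$ is normal and independent of $(z,v)$. Suppose all loadings are nonzero and the $v_j$ are independent with positive $C^1$ densities. A sufficient representation with finite leakage exists if and only if one of the following holds:

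i) every $v_j$ is normal;

ii) for some $\kappa\ne0$, every $\exp(\kappa v_j/\beta_j)$ has a gamma distribution.

The proof is in Appendix A.7. The two exceptions are the location families that are also exponential families (Ferguson, 1962), and our rank argument is of the Darmois–Koopman–Pitman type. With i.i.d. logistic errors and unit loadings, for instance, every sufficient representation has infinite leakage at every $k\ge2$, while the conditional mean has leakage of order $1/k$.

## 5 Conclusion

We found how much information about the nuisance a representation must retain if it is to solve all bounded tasks in a large factor model. The index evaluated at Pitman's estimator attains this amount. With normal factors and a linear outcome, so does the conditional mean. The optimality found by MOV therefore holds asymptotically without normal errors and against all competitors. Our analysis treats the model as known, and it does not give the leading term when $J_g=0$ and the covariates are not normal.

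## A Proofs of Main Results

We write $\phi$ for the standard normal density and $C$ for constants that do not depend on $k$. We drop the subscript of $\sigma_k$. For $a,b\ge0$ let

$$\Phi(a,b)\equiv a\log(a/b)-a+b,$$

with the usual conventions at zero. This function is nonnegative, convex, lower semicontinuous, and homogeneous of degree one. Its integral over two densities is their Kullback–Leibler divergence.

We use two standard bounds on mutual information:

$$\mathbb E F(X,Y)-\log\mathbb E_\otimes e^{F(X,Y)}\ \le\ I(X;Y)\ \le\ \mathbb E\,\mathrm{KL}(\mathbb P_{X|Y}\,\|\,Q).\tag{3}$$

Here $F$ is any bounded function, $Q$ is any probability measure, and $\mathbb E_\otimes$ is expectation under the product of the marginals. The first bound is the Donsker–Varadhan inequality. Lemmas 1–4 are in Appendix A.8.

### A.1 Proof of Proposition 1

By Lemma 1(a), $b(z+e_k)\to b(z)$ in $L^2$ for every bounded function $b$ of $g$. Lemma 2 then gives asymptotic sufficiency.

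In this proof let $\sigma^2=\mathbb E|e_k|^2$, $w_k=e_k/\sigma$, and $J=\mathbb E[s(z)s(z)']$. Since $z\perp v$, the leakage equals $I(g(z+\sigma w_k);w_k)$.

It suffices to prove the expansion along a further subsequence of any given subsequence. By tightness and Skorokhod's representation, we may therefore assume that $w_k\to w$ almost surely on a probability space $\Omega$. The variables $|w_k|^2\log(2+|w_k|)$ are uniformly integrable. We must show that $\sigma^{-2}$ times the leakage tends to $\frac12\mathbb E[w'J_gw]$. Functions below are defined on $\Omega\times\mathbb R^d$, with second coordinate $\xi$.

**Step 1: A smoothed estimator.** Fix $\delta>0$. Let $G_1\sim\mathcal N(0,\delta^2\mathbb I_d)$, and let $G_2$ have density proportional to $(1+|\cdot|)^{-d-3}$. Both are independent of everything else and have mean zero and finite variance. Put

$$a_k=\mathbb E_{G_1}\,p(\xi-\sigma(w_k+G_1)),\qquad b_k=\mathbb E_{G_2}\,p(\xi-\sigma G_2).$$

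By Lemma 1(b), $b_k\to p$ and $(a_k-b_k)/\sigma\to(w's)p$ in $L^1$.

Given $w_k$, the density of $w_k+G_1$ is at most $C(1+|w_k|)^{d+3}$ times that of $G_2$. Hence $a_k\le C(1+|w_k|)^{d+3}b_k$. The elementary bound $\Phi(a,b)\le C\log(2+a/b)(\sqrt a-\sqrt b)^2$ and Minkowski's inequality now give

$$\frac{\Phi(a_k,b_k)}{\sigma^2}\le C\log(2+|w_k|)\;\mathbb E_{G_1,G_2}\left[\frac{\sqrt p(\xi-\sigma(w_k+G_1))-\sqrt p(\xi-\sigma G_2)}{\sigma}\right]^2.$$

By Lemma 1(b), the quotient in brackets converges almost surely in $L^2(d\xi)$ to $\frac12(w+G_1-G_2)'s\sqrt p$. Its $L^2(d\xi)$ norm is at most $C|w_k+G_1-G_2|$. By uniform integrability, the right side converges in $L^1$ to a function that vanishes where $p=0$. Lemma 3(a) and the upper bound in (3) yield

$$\limsup\sigma^{-2}I(z+\sigma(w_k+G_1);w_k)\le\tfrac12\mathbb E[w'Jw].$$

**Step 2: Removing the smoothing.** By the chain rule,

$$I(z+\sigma w_k;w_k)\le I(z+\sigma(w_k+G_1);w_k,G_1)=I(z+\sigma(w_k+G_1);w_k)+I(z+\sigma G_1;G_1).$$

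The inequality of Gross (1975) states that

$$\mathbb E\big[F(G_1)^2\log\big(F(G_1)^2/\mathbb EF(G_1)^2\big)\big]\le2\delta^2\,\mathbb E|\nabla F(G_1)|^2.$$

Apply it to $F(G_1)=\sqrt p(\xi-\sigma G_1)$ and integrate over $\xi$. This gives $I(z+\sigma G_1;G_1)\le\frac12\delta^2\sigma^2\operatorname{tr}J$. Since $\delta$ is arbitrary,

$$\limsup\sigma^{-2}I(z+\sigma w_k;w_k)\le\tfrac12\mathbb E[w'Jw].\tag{4}$$

Now redefine $a_k=p(\xi-\sigma w_k)$ and let $b_k$ be its average over $\Omega$. Because $\mathbb Ew_k=0$, we again have $b_k\to p$ and $(a_k-b_k)/\sigma\to(w's)p$ in $L^1$. The mutual information in (4) equals $\int\Phi(a_k,b_k)$. Lemma 3(b) therefore shows that

$$\Phi_k\equiv\sigma^{-2}\Phi(a_k,b_k)\to\tfrac12(w's)^2p\quad\text{in }L^1.\tag{5}$$

**Step 3: Passing to the index.** Give $\xi$ the standard normal law, and let $\Pi$ be conditional expectation given $g(\xi)$. Then $\Pi(a_k/\phi)$ and $\Pi(b_k/\phi)$ are the conditional and marginal densities of $g(z+\sigma w_k)$ with respect to the law of $g(\xi)$. Jensen's inequality and homogeneity give

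$$\sigma^{-2}\Phi\big(\Pi(a_k/\phi),\Pi(b_k/\phi)\big)\le\Pi(\Phi_k/\phi).$$

The operator $\Pi$ is an $L^1$ contraction. By (5), the right side converges in $L^1$ to $\frac12\Pi((w's)^2p/\phi)$, which vanishes where $\Pi(p/\phi)=0$. Lemma 3(a) shows that $\sigma^{-2}$ times the leakage converges to

$$\mathbb E\int_{\{\Pi(p/\phi)>0\}}\frac{\big(w'\Pi(sp/\phi)\big)^2}{2\,\Pi(p/\phi)}\,\phi\,d\xi=\tfrac12\mathbb E[w'J_gw].$$

The equality uses Bayes' formula $\bar s=\Pi(sp/\phi)/\Pi(p/\phi)$. ∎

### A.2 Proof of Proposition 2

Attainment follows from Proposition 1. For the lower bound we choose a test function in (3). As in the van Trees inequality (Gill and Levit, 1995), the derivative is placed on the density of $z$, so the representation needs no regularity.

**Step 1: The test function.** Let $w=\varepsilon/\sigma$. Fix $M>0$ and a bounded $\mathbb R^d$-valued function $b(z)$ of $g(z)$. Define

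$$a=w1_{\{|w|\le M\}}-\mathbb E[w1_{\{|w|\le M\}}|r],\qquad b_k=\mathbb E[b(z)|T_k],\qquad F=\sigma a'b_k.$$

The vector $a$ is a bounded function of $v$ with $\mathbb E[a|r]=0$. Since $\mathbb E[w|r]=0$,

$$\mathbb E|a-w|^2\le\mathbb E[|w|^21_{\{|w|>M\}}]\le CM^{-\eta}.\tag{6}$$

By Lemma 2, $b_k\to b(z)$ in $L^2$. Also $\mathbb E_\otimes F=0$ and $|F|\le C\sigma$. Hence

$$\log\mathbb E_\otimes e^F=\tfrac12\sigma^2\operatorname{tr}\big(\mathbb E[aa']\,\mathbb E[bb']\big)+o(\sigma^2).\tag{7}$$

**Step 2: Its mean.** Write $\mathbb E[b_k|x]=B_k(\hat z,r)$, where $B_k$ is Borel and bounded everywhere by $\sup|b|$. We have $T_k\perp(z,v)\mid x$ and $z\perp v$. Lemma 1(b) therefore gives

$$\begin{aligned}\mathbb EF&=\sigma\,\mathbb E\Big[a'\!\int B_k(\xi,r)\,p(\xi-\varepsilon)\,d\xi\Big]\\&=\sigma\,\mathbb E\Big[a'\!\int B_k(\xi,r)\,p(\xi)\,d\xi\Big]+\sigma^2\,\mathbb E[a'K_k(r)w]+o(\sigma^2),\end{aligned}$$

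where $K_k(r)=\int B_k(\xi,r)s(\xi)'p(\xi)\,d\xi$. Indeed, the remainder is at most $C\sigma^2\mathbb E[|w|\,\omega(\sigma|w|)]$, with $\omega$ as in Lemma 1(b). The first term on the right is zero because $\mathbb E[a|r]=0$.

By Jensen's inequality, $\mathbb E|B_k(\hat z,r)-b(z)|^2\le\mathbb E|b_k-b(z)|^2\to0$. Together with Lemma 1(a), this gives

$$\mathbb E\int|B_k(\xi,r)-b(\xi)|^2p(\xi-\varepsilon)\,d\xi=\mathbb E|B_k(\hat z,r)-b(\hat z)|^2\to0.$$

We may replace $p(\xi-\varepsilon)$ by $p(\xi)$ here, because $B_k-b$ is bounded and $\mathbb E\|p(\cdot-\varepsilon)-p\|_1\to0$. The Cauchy–Schwarz inequality then gives $K_k(r)\to\mathbb E[bs']=\mathbb E[b\bar s']$ in $L^2$.

**Step 3: Conclusion.** Combining Step 2 with (3) and (7),

$$\sigma^{-2}I(T_k;v)\ge\mathbb E\big[a'\,\mathbb E[b\bar s']\,w\big]-\tfrac12\operatorname{tr}\big(\mathbb E[aa']\,\mathbb E[bb']\big)-o(1).$$

If $a$ and $b$ are replaced by $w$ and $\bar s$, the two main terms together equal $\frac12\operatorname{tr}(J_gV_k)/\sigma^2$. By (6) and $\mathbb E|w|^2=1$, the error in this replacement is arbitrarily small, uniformly in $k$, when $M$ is large and $b$ is close to $\bar s$ in $L^2$. This proves (2). ∎

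### A.3 Proof of Proposition 3

After rotating the factors and rescaling $y$, we may assume $\alpha'z=z_1$. Then $T\equiv\mathbb E[y|x]=\mathbb E[z_1|x]$ and $\operatorname{tr}(J_gV_k)=\mathbb E\varepsilon_1^2$.

Since $\mathbb E(T-z_1)^2\le\mathbb E\varepsilon_1^2\to0$, we have $b(T)\to b(z_1)$ in $L^2$ for bounded continuous $b$. Such functions are dense in $L^2$, so Lemma 2 gives asymptotic sufficiency. By Proposition 2, it remains to show that $I(T;v)\le\frac12\mathbb E\varepsilon_1^2+o(\sigma^2)$.

**Step 1: Reduction to one variable.** Let $\nu$ be the conditional law of $\varepsilon_1$ given $(r,\hat z_2,\dots,\hat z_d)$, and let $\varsigma^2$ be its second moment. Define

$$q(a)=\int e^{-(a-\tau)^2/2}\,\nu(d\tau),\qquad\theta=-q'/q.$$

The variable $z_1$ is standard normal and independent of $Y\equiv(v,z_2,\dots,z_d)$, which determines $\varepsilon_1$ and the conditioning variables. Bayes' formula gives $T=\theta(\hat z_1)$.

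Let $D(a)$ and $M(a)$ be the variance and second moment of the law proportional to $e^{-(a-\tau)^2/2}\nu(d\tau)$. Then

$$\theta'=1-D,\qquad D(\hat z_1)=\operatorname{Var}(z_1|x),\qquad M(\hat z_1)=\mathbb E[\varepsilon_1^2|x].$$

The set $\mathcal G=\{a:M(a)\le\frac12\}$ is an interval, possibly empty. To see this, take $a_1<a<a_2$ with $a_1,a_2\in\mathcal G$. Choose $l_1,l_2>0$ so that the convex function $l_1e^{(a_1-a)\tau}+l_2e^{(a_2-a)\tau}$ equals one at $\tau=\pm2^{-1/2}$. Then, for every $\tau$,

$$(\tau^2-\tfrac12)e^{a\tau}\le(\tau^2-\tfrac12)(l_1e^{a_1\tau}+l_2e^{a_2\tau}).$$

Integrating against $e^{-\tau^2/2}\nu(d\tau)$ gives $a\in\mathcal G$.

On $\mathcal G$ we have $\theta'\ge\frac12$. Let $B=\{\hat z_1\notin\mathcal G\}$. By the inequalities of Markov and Jensen,

$$\mathbb P(B)\le C\,\mathbb E\big[M(\hat z_1)^{1+\eta/2}\big]=O(\sigma^{2+\eta}).\tag{8}$$

**Step 2: Critical points of $\theta$.** Let $F=q^2\theta'=q'^2-qq''$. Draw $\tau,\tilde\tau$ independently from $\nu$ and put $\tau_\pm=(\tau\pm\tilde\tau)/2$. Differentiation and symmetrization give

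$$F(a)=\mathbb E_\nu\big[(1-2\tau_-^2)\,e^{-\tau_-^2}\,e^{-(a-\tau_+)^2}\big].$$

Thus $F$ is entire and $|F(\zeta)|\le e^{|\zeta|^2}$.

We next find a point where $F$ is not small. Let $S=1+\varsigma$ and $h=\sqrt{2\pi}/(4S)$. The density $q/\sqrt{2\pi}$ has second moment at most $S^2$. By Chebyshev's inequality, $q\ge3h/4$ somewhere in $[-2S,2S]$. Likewise, $q\le h/16$ at some $a_-\in[-8S,-4S]$ and at some $a_+\in[4S,8S]$.

Since $\log12>1$, the function $\log q(a)+a^2/(64S^2)$ attains its maximum over $[a_-,a_+]$ at an interior point $a_0$. There $\theta'(a_0)\ge1/(32S^2)$ and $q(a_0)\ge3h/(4e)$. Hence $F(a_0)\ge S^{-4}/C$, and Lemma 4 applies with an absolute constant $K$ for every $R\ge8S$.

Fix an integer $n$ with $(2+\eta)(1-1/n)>2$, so that in particular $1/n<\eta$. Put $R_0=1+\varsigma+|\varepsilon_1|$. Apply Lemma 4 with $R=8(R_0+j)$ on the event $j\le|z_1|<j+1$, and sum over $j\ge0$ against the normal density. This gives

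$$\mathbb E\big[\,|\log|F(\hat z_1)||^n\,\big|\,Y\big]\le CR_0^{2n+1}.$$

We split according to whether $R_0\le2$ and use Hölder's inequality:

$$\mathbb E\big[1_B\,|\log|F(\hat z_1)||\big]\le C\,\mathbb P(B)^{1-1/n}+C\,\mathbb E\big[(\varsigma+|\varepsilon_1|)^{2+\eta}\big]=o(\sigma^2).\tag{9}$$

The last step uses (8) and $\mathbb E\varsigma^{2+\eta}\le\mathbb E|\varepsilon_1|^{2+\eta}$.

**Step 3: The leakage.** Define an integer label $N$. Off $B$, put $N=0$. On $B$, give $N$ the sign of $\hat z_1$, and let $|N|-1$ be the number of zeros of $F$ between $0$ and $\hat z_1$.

Lemma 4 gives $|N|\le C(1+\varsigma+|\hat z_1|)^2$, so all moments of $\log(1+|N|)$ are bounded in $k$. Use the weights $1/(4j^2)$ on the integers $j\neq0$, which sum to less than one, to bound the entropy of $N$:

$$H(N)\le H(1_B)+\mathbb E[1_B\log(4N^2)]\le C\,\mathbb P(B)^{1-1/n}=o(\sigma^2).$$

Given $Y$, and apart from a null set, each label confines $\hat z_1$ to an interval on which $\theta$ is strictly monotone. The conditional density of $(T,N)$ at its realized value is therefore $\phi(z_1)/|\theta'(\hat z_1)|$. Apply the upper bound in (3), with $Q$ the product of $\mathcal N(0,1)$ and the law of $N$. Since $\mathbb ET^2=1-\mathbb ED(\hat z_1)$,

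$$I(T;v)\le I(T,N;Y)\le-\tfrac12\mathbb ED(\hat z_1)-\mathbb E\log|\theta'(\hat z_1)|+H(N).$$

Off $B$ we have $-\log\theta'\le D+D^2\le D+M^{1+\eta/2}$. On $B$ we use $-\log|\theta'|\le-\log|F|$, which holds because $q\le1$. By (8) and (9),

$$I(T;v)\le\tfrac12\mathbb ED(\hat z_1)+o(\sigma^2)\le\tfrac12\mathbb E\varepsilon_1^2+o(\sigma^2).\qquad∎$$

### A.4 Proof of Proposition 4

In both parts $v$ has a density, so $\sigma>0$. Also $\sigma^2\le\operatorname{tr}W_k\to0$. We show that $\mathbb E|\varepsilon|^4\le C\sigma^4$.

**Part i):** The pair $(t,r)$ is a linear coordinate system for $v$, so it has a density $e^{-U}$ with $U$ convex. Let $\ell$ be $U(t,r)$ plus an independent standard exponential variable. Then $(t,r,\ell)$ has the log-concave density $e^{-\ell}1_{\{U(t,r)\le\ell\}}$. Given $(r,\ell)$, the vector $t$ is uniform on a bounded convex set $K(r,\ell)$, which increases with $\ell$.

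Fix a coordinate $j$, and let $L(r,\ell)$ be the length of the projection of $K(r,\ell)$ on that axis. This function is concave on its domain. Marginals of log-concave densities define log-concave measures (Prékopa, 1973), so $a\mapsto\mathbb P(L\ge a)$ is log-concave. It equals one at zero and is at most $1/4$ at $2\|L\|_2$. It therefore decays exponentially on that scale, and $\mathbb EL^4\le C(\mathbb EL^2)^2$.

Let $(\tilde t,\tilde\ell)$ be a conditionally independent copy of $(t,\ell)$ given $r$. Both $t$ and $\tilde t$ lie in $K(r,\max\{\ell,\tilde\ell\})$. Hence

$$\mathbb E\varepsilon_j^4\le\mathbb E(t_j-\tilde t_j)^4\le2\,\mathbb EL^4.$$

For the reverse comparison, note that the closure of $K$ contains the cones joining any section orthogonal to axis $j$ to two points extreme in that direction. The density of $t_j$ given $(r,\ell)$ is thus at most $d/L$, and so its variance is at least $L^2/(12d^2)$. It follows that

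$$\mathbb EL^2\le12d^2\,\mathbb E\operatorname{Var}(t_j|r,\ell)\le12d^2\,\mathbb E\varepsilon_j^2.$$

Together these bounds give $\mathbb E\varepsilon_j^4\le C\sigma^4$.

**Part ii):** Rescale the covariates so that $\Sigma_v=\mathbb I_k$. Put $b_j=W_k^{1/2}\beta_j$ and $\bar t=W_k^{-1/2}t=\sum_jb_jv_j$. Since $\sum_jb_jb_j'=\mathbb I_d$, we have $\mathbb E|\bar t|^4\le C$. Thus

$$\mathbb E|\varepsilon|^4\le16\,\mathbb E|t|^4\le C(\operatorname{tr}W_k)^2.$$

Viewed as a model for a fixed parameter $z$, the law of $x$ is differentiable in quadratic mean with information $\mathcal IW_k^{-1}$. The estimator $\hat z$ is unbiased with constant covariance. The Cramér–Rao inequality gives $V_k\succeq W_k/\mathcal I$, and Assumption 2 follows.

For the matching upper bound we use a one-step correction, as in Bickel (1975). Let $\psi$ and its first two derivatives be bounded, with $\mathbb E\psi(v_1)=0$ and $\mathbb E\psi'(v_1)=1$. Let $\rho=\max_j|b_j|\to0$. Since $r_j=v_j-b_j'\bar t$,

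$$\bar t+\sum_jb_j\psi(r_j)=\sum_jb_j\psi(v_j)-A\bar t+O(\rho|\bar t|^2),\qquad A=\sum_jb_jb_j'(\psi'(v_j)-1).$$

The matrix $A$ is bounded and $\mathbb E\|A\|^2\le C\rho^2$. Hence the last two terms tend to zero in $L^2$. Because $\mathbb E[\bar t|r]$ is the best predictor of $\bar t$ from $r$,

$$W_k^{-1/2}V_kW_k^{-1/2}\preceq(\mathbb E\psi(v_1)^2+o(1))\,\mathbb I_d.$$

Approximate the score of $v_1$ in $L^2$ by smooth compactly supported functions, then center and normalize them. Integration by parts shows that this makes $\mathbb E\psi(v_1)^2$ arbitrarily close to $1/\mathcal I$. ∎

### A.5 Proof of Proposition 5

The least risk attainable with $T$ is $\mathbb E\inf_a\mathbb E[\mathcal L(y,a)|T]$. The map $Q\mapsto\inf_a\int\mathcal L(y,a)\,Q(dy)$ is 1-Lipschitz in total variation. Thus the regret is at most $\Delta(T)$ in every bounded task.

Conversely, take $\mathcal L(y,a)=(1_{\{y\in B\}}-a)^2$ with rational actions $a\in[0,1]$. The regret is $\mathbb E[(\mathbb P(y\in B|x)-\mathbb P(y\in B|T_k))^2]$. If it vanishes for every Borel set $B$, Lemma 2 gives asymptotic sufficiency. ∎

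### A.6 Proof of Proposition 6

Work in $L^2$ of the standard normal law. Let $\Pi$ be conditional expectation given $g$, and let $P_j$ project on the span of the $H_\gamma$ with $|\gamma|=j$. If $m$ were infinite, $\Pi$ would project on the constants, and $y$ would be independent of $z$.

Put $\tilde z=(\mathbb I_d+W_k)^{-1/2}z^*$ and $n=W_k^{-1/2}t$. Both are standard normal, and

$$\tilde z=R_kn+(\mathbb I_d-R_k^2)^{1/2}z,\qquad R_k=(\mathbb I_d+W_k)^{-1/2}W_k^{1/2}.$$

Let $M_kF(n)=\mathbb E[F(\tilde z)|n]$. We use two standard facts (Janson, 1997, Chapters 4 and 5).

- *Mehler's formula.* In coordinates where $R_k=\operatorname{diag}(\rho)$, we have $M_kH_\gamma=\rho^\gamma H_\gamma$. In fixed coordinates, the matrix of $M_k$ on the range of $P_j$ is a homogeneous polynomial of degree $j$ in $R_k$.
- *Hypercontractivity.* A polynomial $F$ of degree at most $j$ satisfies $\|F\|_3\le2^{j/2}\|F\|_2$.

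Since $\sqrt kR_k\to W^{1/2}$, we have $k^{m/2}M_kP_m\to\Lambda P_m$, where $\Lambda H_\gamma=\lambda^{\gamma/2}H_\gamma$. In the Hilbert–Schmidt norm, $2c=\|\Lambda P_m\Pi\|_{HS}^2$. We also use the elementary inequality

$$\Big|\Phi(a,b)-\frac{(a-b)^2}{2b}\Big|\le\frac{|a-b|^3}{2b^2}.\tag{10}$$

**Part 1: Attainment.** Lemmas 1(a) and 2 show that $g(\tilde z)$ is asymptotically sufficient. Its leakage is $I(g(\tilde z);n)=\mathbb E_\otimes\Phi(L,1)$, where $L$ is the density of the joint law with respect to the product of the marginals. In coordinates that diagonalize $R_k$,

$$L-1=\sum_{|\gamma|\ge m}\rho^\gamma H_\gamma(n)\,(\Pi H_\gamma)(\tilde z).$$

Hypercontractivity gives $\|L-1\|_3\le\sum_{|\gamma|\ge m}2^{|\gamma|}\rho^\gamma=O(k^{-m/2})$. Orthogonality gives

$$\|L-1\|_2^2=\|M_kP_m\Pi\|_{HS}^2+O(k^{-m-1})=k^{-m}(2c+o(1)).$$

By (10), $k^mI(g(\tilde z);v)\to c$.

**Part 2: Lower bound.** Fix a finite $g$-measurable partition $\{A_i\}$ whose cells have positive probability. By Lemma 2, there is a function $N_k$ of $T_k$ that identifies the cell containing $z$ with probability tending to one.

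By normality, $r$ is independent of $(\tilde z,n)$. Since $x$ is a function of $(\tilde z,r)$, the probability $\mathbb P(N_k=i|\tilde z,n)$ is a function $F_i(\tilde z)$, which depends on $k$. By Lemma 1(a), $F_i\to1_{A_i}$ in $L^2$.

Let $\pi_i=\mathbb EF_i$ and $X_i=M_kF_i-\pi_i$. Data processing gives

$$I(T_k;v)\ge I(N_k;n)=\sum_i\mathbb E\,\Phi(\pi_i+X_i,\pi_i).$$

We have $\|X_i\|_2=O(k^{-1/2})$. Apply hypercontractivity to the part of $X_i$ of degree at most $m$, and separately to each higher degree. This gives $\|X_i\|_3\le C\|X_i\|_2+O(k^{-(m+1)/2})$. By (10) and $\|X_i\|_2\ge\|M_kP_mF_i\|_2$,

$$I(T_k;v)\ge(1-o(1))\sum_i\frac{\|M_kP_mF_i\|_2^2}{2\pi_i}-o(k^{-m}).$$

Therefore

$$\liminf k^mI(T_k;v)\ge\sum_i\frac{\|\Lambda P_m1_{A_i}\|_2^2}{2\,\mathbb P(z\in A_i)}=\frac12\sum_{|\gamma|=m}\lambda^\gamma\|\Pi_AH_\gamma\|_2^2,$$

where $\Pi_A$ is conditional expectation given the partition. Along increasing partitions that generate the $\sigma$-field of $g$, the right side tends to $c$ by martingale convergence. ∎

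### A.7 Proof of Proposition 7

**Part 1: Necessity.** Let $T$ be sufficient with finite leakage, and let $\ell_j$ be the log density of $v_j$. Convolution with a normal law is injective, so $\mathbb P(y\in\cdot\,|x)$ determines the continuous posterior density of $z$. Hence, for any $h_1,h_2\in\mathbb R$, the vector $F(x)\in\mathbb R^2$ with coordinates

$$F_i(x)=\sum_j[\ell_j(x_j-\beta_jh_i)-\ell_j(x_j)]$$

is almost surely a function of $T$. It follows that $I(F(x);v)<\infty$.

Suppose the open set $O$ where the derivative of $F$ has rank two is nonempty. Then $\mathbb P(x\in O)>0$. Let $Z$ be a Lebesgue-null Borel set that carries the singular part of the law of $F(x)$. Since $F$ is a submersion on $O$, we have $\mathbb P(x\in O,\ F(x)\in Z)=0$.

The $C^1$ curve $\Gamma_v=\{F(v+\beta'a):a\in\mathbb R\}$ is Lebesgue-null. The event $\{F(x)\in\Gamma_v\setminus Z\}$ thus has probability zero under the product of the marginals of $F(x)$ and $v$. Under their joint law it has probability at least $\mathbb P(x\in O)$. This contradicts $I(F(x);v)<\infty$, so $O$ is empty for all $h_1,h_2$.

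Define $D_{j,a}(h)=\ell_j'(a-\beta_jh)-\ell_j'(a)$. We have shown that $D_{j,a}$ and $D_{j',a'}$ are linearly dependent whenever $j\ne j'$. None of them is identically zero, since $e^{\ell_j}$ is integrable. As $k\ge2$, they are all nonzero multiples of $D\equiv D_{1,0}$.

In particular, $D(h+h')-D(h')=\mu(h')D(h)$ for some function $\mu$. Exchanging $h$ and $h'$ shows that $\mu=1+bD$ for a constant $b$. There are two cases.

If $b=0$, then $D$ is continuous and additive, hence linear. Every $\ell_j$ is then quadratic, which gives i).

If $b\ne0$, then $\mu$ is continuous, nonconstant, and satisfies $\mu(h+h')=\mu(h)\mu(h')$. Thus $\mu(h)=e^{-\kappa h}$ with $\kappa\ne0$, and

$$\ell_j(a)=A_ja-B_je^{\kappa a/\beta_j}+\text{constant}.$$

Integrability forces $B_j>0$ and $A_j\beta_j/\kappa>0$, which gives ii).

**Part 2: Existence.** In case i) take $T=z^*$. In case ii) take $T=\kappa^{-1}\log\sum_jB_je^{\kappa x_j/\beta_j}$. In both cases the posterior of $z$ depends on $x$ only through $T$, so $T$ is sufficient. Also $T=z+e$, where $e$ is a function of $v$ with finite variance. Hence $I(T;v)\le\frac12\log(1+\operatorname{Var}e)<\infty$. ∎

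### A.8 Technical Lemmas

**Lemma 1:** Suppose Assumption 1 holds.

(a) Let $z_k\to z$ in probability, and let the law of $z_k$ converge to that of $z$ in total variation. Then $b(z_k)\to b(z)$ in $L^2$ for every bounded Borel $b$. This applies to $z_k=z+e_k$ whenever $e_k\perp z$ and $e_k\to0$ in probability.

(b) There is a bounded function $\omega$ with $\omega(0+)=0$ such that, for all $h\in\mathbb R^d$,

$$\big\|\sqrt p(\cdot-h)-\sqrt p-\tfrac12(h's)\sqrt p\big\|_2+\big\|p(\cdot-h)-p-(h's)p\big\|_1\le|h|\,\omega(|h|).$$

*Proof.* (a) By Lusin's theorem, $b$ is uniformly continuous on a compact set that contains $z$, and hence eventually $z_k$, with probability close to one. The last claim follows from continuity of translation in $L^1$.

(b) The weak gradients of $\sqrt p$ and $p$ are $-\frac12s\sqrt p\in L^2$ and $-sp\in L^1$. Write each increment as the integral of the gradient along a segment, and use continuity of translation. ∎

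**Lemma 2:** Suppose some functions $z_k$ of $x$ satisfy the conditions of Lemma 1(a). The following are equivalent:

(a) $T_k$ is asymptotically sufficient;

(b) $\mathbb P(y\in B|x)-\mathbb P(y\in B|T_k)\to0$ in $L^2$ for each Borel set $B$;

(c) $\mathbb E[b(z)|T_k]\to b(z)$ in $L^2$ for each square-integrable function $b(z)$ of $g(z)$.

*Proof.* By Lemma 1(a) and the projection property of conditional expectation, $\mathbb E[b(z)|x]\to b(z)$ in $L^2$ for bounded $b$. Clearly (a) implies (b).

Assume (b). Call a variable *recoverable* if it is an $L^2$ limit of functions of $T_k$, or equivalently of its conditional expectations given $T_k$. Recoverable variables form a closed subspace that contains the constants, and products of bounded recoverable variables are recoverable.

Let $b_B(z)=\mathbb P(y\in B|z)$. Since $\mathbb P(y\in B|x)=\mathbb E[b_B(z)|x]\to b_B(z)$, each $b_B(z)$ is recoverable. These variables generate the $\sigma$-field of $g(z)$, so the functional monotone class theorem gives (c).

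Assume (c), and fix $\delta>0$. Since $L^1$ is separable, there are a finite $g$-measurable partition $\{A_i\}$ and densities $f_i$ with $\mathbb E\|f(\cdot|z)-\sum_i1_{A_i}(z)f_i\|_1\le\delta$. The densities of $y$ given $x$ and given $T_k$ are the corresponding conditional expectations of $f(\cdot|z)$. Therefore

$$2\Delta(T_k)\le2\delta+\sum_i\mathbb E\,|\mathbb P(z\in A_i|x)-\mathbb P(z\in A_i|T_k)|.$$

Both conditional probabilities converge to $1_{A_i}(z)$, which proves (a). ∎

**Lemma 3:** On a $\sigma$-finite measure space, let $a_k,b_k\ge0$. Suppose that $b_k\to b$ and $(a_k-b_k)/\sigma_k\to h$ in $L^1$, where $\sigma_k\to0$. Put

$$\Phi_k=\sigma_k^{-2}\Phi(a_k,b_k),\qquad\Phi_\infty=1_{\{b>0\}}\,h^2/(2b).$$

Then $\Phi_k\to\Phi_\infty$ in $L^1$ under either of the following conditions:

(a) $\Phi_k\le D_k$, where $D_k$ converges in $L^1$ to a function that vanishes on $\{b=0\}$;

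(b) $\limsup\int\Phi_k\le\int\Phi_\infty<\infty$.

*Proof.* Passing to subsequences, we may assume that the given $L^1$ limits also hold almost everywhere. Taylor's theorem then gives $\Phi_k\to\Phi_\infty$ on $\{b>0\}$.

Under (a) the convergence also holds on $\{b=0\}$, and the generalized dominated convergence theorem applies.

Under (b), $\int(\Phi_\infty-\Phi_k)^+\to0$ by dominated convergence. The claim follows from $\int|\Phi_k-\Phi_\infty|=\int\Phi_k-\int\Phi_\infty+2\int(\Phi_\infty-\Phi_k)^+$. ∎

The last lemma is a standard consequence of Jensen's formula.

**Lemma 4:** Let $F$ be entire with $|F(\zeta)|\le e^{|\zeta|^2}$. Let $R\ge1$, and suppose $|F(a_0)|\ge e^{-KR^2}$ at some $a_0\in[-R,R]$. Then $F$ has at most $CR^2$ zeros in $[-R,R]$, and for $n\ge1$,

$$\int_{-R}^R|\log|F(a)||^n\,da\le CR^{2n+1}.$$

The constant $C$ depends only on $K$ and $n$.

*Proof.* Let $G(\zeta)=e^{-81R^2}F(a_0+8R\zeta)$. Then $|G|\le1$ on the unit disc and $-\log|G(0)|\le CR^2$. The interval $[-R,R]$ corresponds to a subset of $[-\frac14,\frac14]$. By Jensen's formula, $G$ has at most $CR^2$ zeros $\zeta_i$ in $|\zeta|\le\frac12$, counted with multiplicity.

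Divide $G$ by the factors $(\zeta-\zeta_i)/(1-\bar\zeta_i\zeta)$ and call the quotient $G_0$. By the maximum principle, $|G_0|\le1$ on the unit disc. Thus $-\log|G_0|$ is nonnegative and harmonic on $|\zeta|<\frac12$, and it is at most $CR^2$ at zero. Harnack's inequality bounds it by $3CR^2$ on $|\zeta|\le\frac14$. On that disc,

$$|\log|G(\zeta)||\le3CR^2+\sum_i\log\frac2{|\zeta-\zeta_i|}.$$

The summands are uniformly bounded in $L^n[-\frac14,\frac14]$. Minkowski's inequality and a change of variables complete the proof. ∎
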